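\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\X}{\mathcal X}
\newcommand{\Sl}{\mathcal S_\lambda}
\newcommand{\hM}{\widehat M}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Second-order optimal designs for personalized treatment rules\\ with several treatments and covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the allocation of $n$ trial subjects to $K$ treatments when the aim is to learn a personalized treatment rule and the mean responses are linear in $p$ covariates. For two treatments, Azriel, Rinott and Posch showed that allocation in proportion to the error standard deviations minimizes the regret up to $O(n^{-3/2+\ve})$. For every $K$ and $p$, and a positive Lipschitz covariate density, we identify an allocation that is optimal up to $O(n^{-2})$, even among designs that see all the covariates in advance. This order cannot be improved. When three or more treatments are each best for some patients, ignoring the covariates in the allocation is never optimal. It multiplies the asymptotic regret by at most $\min\{K-1,p+1\}$, and this bound is sharp. For normal errors, a smooth density and a smooth prior, response-adaptive designs with arbitrary decision rules also gain at most $O(n^{-2})$. Having to learn the parameters during the trial costs $O(n^{-2})$ with two treatments, but exactly the order $n^{-2}\log n$ with three or more treatments and one covariate.
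\end{abstract}

\section{Introduction}

We consider a parallel group trial whose results will be used to choose a treatment for each future patient from his or her covariates. The experimenter cannot select the subjects, but can decide who receives which treatment. A design is judged by its regret, the mean response that future patients lose because the rule is estimated.

This problem was formulated by Azriel, Rinott and Posch (2023), henceforth ARP, for linear models fitted by least squares. The regret is then of order $1/n$. Their main result (Theorem 4.6 of the arXiv version, whose numbering we use) concerns two treatments. It states that Neyman allocation, which ignores the covariates, is within $O(n^{-3/2+\ve})$ of the best design that allocates subjects independently. For more treatments and a single covariate they find the limit of $n$ times the regret and minimize it numerically in examples. In these examples the optimal allocation depends on the covariate and on the unknown parameters. They suggest sequential designs as a way around the latter dependence, without analyzing them.

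Metelkina and Pronzato (2017) give an equivalence theorem for covariate-dependent allocation under information criteria, and sequential rules that converge to the optimum. Reducing a decision problem to a design criterion through the Hessian of the loss is an established idea; see Wagenmaker et al.\ (2021) and Tan and Frazier (2022). First-order optimality among adaptive experiments is proved, in various settings, by Wagenmaker et al.\ (2021), Armstrong (2022) and Higbee (2026). Our concern is the term after the first. The cost of learning a design is studied by Fontaine et al.\ (2021) for A-optimality with chosen covariates, and by Li and Simchi-Levi (2026) for semiparametric estimation. In the bandit problem of Goldenshluger and Zeevi (2013), the subjects in the trial suffer a total loss of order $\log n$. We ignore their welfare, but our logarithmic lower bound ends with an argument of the same kind, applied to the boundary of the optimal design.

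Our main result, Theorem \ref{th:main}, extends the theorem of ARP to all $K$ and $p$, enlarges the class of competing designs, and lowers the error to its exact order $n^{-2}$. In terms of sample size, no competing design saves more than a bounded number of subjects. We assume a Lipschitz density where ARP assume a bounded one, and we show that the underlying $n^{-2}$ approximation can fail if the density jumps.

For three or more treatments we prove that the dependence on the covariates seen in ARP's examples always occurs, and we find the largest gain it can produce. We then allow response-adaptive designs and arbitrary decision rules, and examine the cost of not knowing the parameters.

Section \ref{sec:prob} sets up the problem and Section \ref{sec:ideal} approximates the regret. Two treatments are considered in Section \ref{sec:two}, the general case in Section \ref{sec:K}, and unknown parameters in Section \ref{sec:seq}. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

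\section{Problem Statement}\label{sec:prob}

Let $K\ge2$ and $p\ge1$. The covariates $X_1,\dots,X_n$ are independent copies of a vector $X$ with density $f$ on $\X=[0,1]^p$. Put $z=z(x)=(1,x^t)^t$ and $z_i=z(X_i)$. Subject $i$ receives treatment $T_i\in\{1,\dots,K\}$ and has response $Y_i=g_{T_i}(X_i)+\ve_i$, where
\[
g_k(x)=\alpha_k+\beta_k^tx=\gamma_k^tz(x),\qquad \gamma=(\gamma_1,\dots,\gamma_K).
\]
Until Section \ref{sec:seq}, a \emph{design} $\mathcal D$ is any rule, possibly randomized, that determines $T_1,\dots,T_n$ from $X_1,\dots,X_n$. It may depend on $n$ and on the true parameters. Stratification, matching and rerandomization are thus included. Write $D=(X_i,T_i)_{i\le n}$. Unless stated otherwise we assume the following.
\begin{itemize}
\item[(A1)] $f$ is Lipschitz on $\X$ and positive in its interior.
\item[(A2)] Each treatment is the unique best one at some point of $\X$.
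\item[(A3)] Given $D$, the errors are independent, and $\ve_i$ has mean zero, variance $\sigma_{T_i}^2>0$, and $E(e^{|\ve_i|/b_0}\mid D)\le2$ for a fixed $b_0$.
\end{itemize}

For $h=(h_1,\dots,h_K)$ let $\delta_h(x)=\arg\max_k(\gamma_k+h_k)^tz(x)$, with ties resolved by the smallest index, and let
\[
r(h)=\int\big[\max_kg_k(x)-g_{\delta_h(x)}(x)\big]f(x)\,dx .
\]
With $\widehat\gamma_k$ the least squares estimator in arm $k$, the \emph{regret} is $R(\mathcal D)=E\,r(\widehat\gamma-\gamma)$. If one of the matrices $\hM_k=n^{-1}\sum_{i:T_i=k}z_iz_i^t$ is singular, we set $\widehat\gamma=0$, so that all future patients receive treatment 1.

An \emph{allocation} is a vector $\pi=(\pi_1,\dots,\pi_K)$ of nonnegative functions on $\X$ with sum one. It defines the design, with regret $R(\pi)$, that independently gives subject $i$ treatment $k$ with probability $\pi_k(X_i)$. These are the designs considered by ARP. We put
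\[
\nu_k=\int\pi_kf,\qquad M_k(\pi)=\int zz^t\pi_kf,\qquad Q=\int zz^tf .
\]

\section{The regret and the ideal regret}\label{sec:ideal}

For positive definite $M=(M_1,\dots,M_K)$, let $\Sigma(M)$ be block diagonal with blocks $\sigma_k^2M_k^{-1}$. The \emph{ideal regret} of ARP is
\[
R_I(M)=E\,r(G/\sqrt n),\qquad G\sim N(0,\Sigma(M)).
\]
Let $\mathcal C_k=\{x\in\X:g_k(x)=\max_\ell g_\ell(x)\}$ and $F_{k\ell}=\mathcal C_k\cap\mathcal C_\ell$. Let $\mu_{k\ell}$ be the measure $f\,dS/(2|\beta_k-\beta_\ell|)$ on $F_{k\ell}$, where $dS$ is $(p-1)$-dimensional volume (counting measure if $p=1$). Define
\[
\mu_k=\sum_{\ell\ne k}\mu_{k\ell},\qquad H_{k\ell}=\int zz^td\mu_{k\ell},\qquad H_k=\int zz^td\mu_k,
\]
\[
L(M)=\sum_k\sigma_k^2\tr(H_kM_k^{-1}),\qquad \Lambda_k(M)=\sigma_k^2M_k^{-1}H_kM_k^{-1},\qquad d_k(x)=z^t\Lambda_k(M)z .
\]
For an allocation these quantities are evaluated at $M(\pi)$, with $L(\pi)=\infty$ if some $\nu_k=0$. The quadratic polynomial $d_k(x)$ is the marginal value of giving treatment $k$ to a subject with covariates $x$.

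\begin{theorem}\label{th:approx}
Fix $\eta>0$ and consider allocations with $\min_k\nu_k\ge\eta$.
\begin{itemize}
\item[(a)] Uniformly in $\pi$, $R(\pi)=R_I(\pi)+O(n^{-2})$ and $nR(\pi)=L(\pi)+O(n^{-1/2})$.
\item[(b)] If the errors are normal, then
\[
\lim_{n\to\infty}n^2\{R(\pi)-R_I(\pi)\}=\kappa(\pi):=\sum_k\int\pi_kd_k\,(z^tM_k^{-1}z-1)f>0 .
\]
\item[(c)] If (A1) is replaced by boundedness of $f$, then $R(\pi)=R_I(\pi)+O(n^{-3/2})$, and there are examples in which this order is exact.
\end{itemize}
\end{theorem}

Theorems 4.3 and 5.1 of ARP give the rate $n^{-3/2+\ve}$ when $K=2$ or $p=1$. In those cases $L$ reduces to the limits that they computed.

\section{The case of two treatments}\label{sec:two}

Let $K=2$ and let $\pi^0_k=\sigma_k/(\sigma_1+\sigma_2)$ be the Neyman allocation. Here our main theorem takes the following form.

\begin{theorem}\label{th:two}
There is a constant $C$ such that $R(\mathcal D)\ge R(\pi^0)-C/n^2$ for all $n$ and all designs $\mathcal D$.
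\end{theorem}

The exponent cannot be raised, even if only allocations compete.

\begin{proposition}\label{pr:sharp}
Suppose that the errors are normal and $\sigma_1\ne\sigma_2$. If $p=1$, suppose also that the two regression lines do not cross at $EX$. Then there is an allocation $\pi$ with $\lim n^2\{R(\pi^0)-R(\pi)\}>0$.
\end{proposition}

The proposition covers the example in Section 4.2 of ARP, in which $X$ is uniform and the lines cross at $0.4$. There $L(\pi^0)=1.12(\sigma_1+\sigma_2)^2$ and $\kappa(\pi^0)=3.552(\sigma_1+\sigma_2)^2$. With normal errors, the relative error of the ideal regret is therefore asymptotically about $3.2/n$.

\section{$K$ Treatments and $p$ Covariates}\label{sec:K}

\subsection{The optimal design}

We first describe the minimizers of $L$. The description is an equivalence theorem of a familiar type; compare Metelkina and Pronzato (2017).

\begin{lemma}\label{le:equiv}
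$L$ attains its minimum $L^*$ over allocations. An allocation with all $\nu_k>0$ is a minimizer if and only if, for almost every $x$,
\[
\pi_k(x)=0\quad\text{whenever}\quad d_k(x)<\max_\ell d_\ell(x).
\]
All minimizers have the same matrices $\Lambda_k^*$, and hence the same polynomials $d_k^*$.
\end{lemma}

If the $d_k^*$ are distinct, the minimizer is therefore unique and deterministic, and its regions are separated by quadrics. We can now state the main result.

\begin{theorem}\label{th:main}
Let $\pi^*$ be any minimizer of $L$. There is a constant $C$ such that
\[
R(\mathcal D)\ge R(\pi^*)-\frac C{n^2}\qquad\text{for all $n$ and all designs $\mathcal D$.}
\]
Moreover, there is an integer $m$ such that, for all large $n$, $\pi^*$ with $n+m$ subjects has smaller regret than every design with $n$ subjects.
\end{theorem}

No general position assumption is made on the regions $\mathcal C_k$. Theorem \ref{th:approx} only bounds $R-L/n$ by $O(n^{-3/2})$, so it does not by itself imply Theorem \ref{th:main}. The proof shows that a design cannot appreciably reduce this remainder without losing more in the leading term.

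\subsection{The gain from covariate-dependent allocation}

Let $L^0$ be the minimum of $L$ over allocations that are constant in $x$, and put $a_k=\tr(H_kQ^{-1})$. A constant allocation has $L=\sum_k\sigma_k^2a_k/\nu_k$. Hence $L^0=(\sum_k\sigma_k\sqrt{a_k})^2$, attained at $\nu_k\propto\sigma_k\sqrt{a_k}$.

\begin{theorem}\label{th:gain}
If $K=2$ then $L^0=L^*$. If $K\ge3$ then
\[
1<L^0/L^*\le\min\{K-1,\,p+1\}.
\]
For every $K$ and $p$, the upper bound is the supremum of $L^0/L^*$ over models satisfying (A1)--(A3).
\end{theorem}

For instance, with one covariate and any number $K\ge3$ of treatments, using the covariate always reduces the asymptotic regret, but never by more than one half.

\section{Sequential trials with unknown parameters}\label{sec:seq}

The allocation $\pi^*$ depends on $\vt=(\gamma,\sigma_1,\dots,\sigma_K)$, which we now take to be unknown. In this section $f$ is known, satisfies (A1), and is $C^2$ on $\X$. Given the past and $(X_i,T_i)$, the error $\ve_i$ is $N(0,\sigma_{T_i}^2)$. A \emph{sequential procedure} treats subject $i$ according to an allocation $\pi^i$ chosen from the data of the earlier subjects, including their responses. It ends with an arbitrary data-based treatment rule.

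Such a rule could simply guess $\gamma$, so we average over $\vt$. Call $\gamma$ \emph{regular} if it satisfies (A2) and the following holds at each point of each $F_{k\ell}$: those of the functions $g_k-g_j$ $(j\ne k)$, $x_i$, $1-x_i$ $(i\le p)$ that vanish there have linearly independent gradients. The regular $\gamma$ form an open set. It contains almost every $\gamma$ satisfying (A2), and all of them if $p=1$.

Let $w$ be a $C^2$ probability density whose support $\Theta$ is a compact subset of $\{\vt:\gamma\text{ regular, all }\sigma_k>0\}$. The support may be arbitrarily small. Define
\[
\mathcal E_n=\inf\int R\,w\,d\vt-\frac1n\int L^*w\,d\vt,
\]
where the infimum is over sequential procedures, which may depend on $w$ and $n$. Uniformly on $\Theta$ we have $R(\pi^*)=L^*/n+O(n^{-2})$. Up to $O(n^{-2})$, then, $\mathcal E_n$ compares the best procedure with least squares under the allocation that is optimal for the true $\vt$.

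\begin{theorem}\label{th:seq}
There are constants $c,C>0$ such that for all large $n$:
\begin{itemize}
\item[(a)] $-Cn^{-2}\le\mathcal E_n\le Cn^{-2}\log n$;
\item[(b)] if $K=2$, then $|\mathcal E_n|\le Cn^{-2}$;
\item[(c)] if $K\ge3$ and $p=1$, then $\mathcal E_n\ge cn^{-2}\log n$.
\end{itemize}
The upper bound in (a) is attained by always using an allocation that is optimal for the current estimate of $\vt$, and that in (b) by a two-stage design. Both end with the least squares rule.
\end{theorem}

With two treatments $d_1^*=d_2^*$, so no single assignment is a mistake, and an early imbalance can be repaired later. In case (c), a subject who is assigned to an arm with a smaller $d_k^*$ causes a loss that later assignments cannot recover.

\section{Discussion}\label{sec:disc}

For any numbers of treatments and covariates, one convex problem that does not involve $n$ yields a design that is optimal up to a bounded number of subjects. The constants depend on the model. They may be large when a treatment is best only in a small region, and for moderate $n$ it can then still pay to minimize the ideal regret numerically, as ARP do.

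Assumption (A2) excludes treatments that are best for nobody. Theorem \ref{th:seq} is an average over $\vt$, and it uses normality and knowledge of $f$. We have proved that the logarithm is necessary only for one covariate. The minimax design for $K\ge3$, which ARP leave open, is not treated here. Finally, $\pi^*$ may never give some treatments in parts of $\X$, so its use relies on the linear model being correct.

\section{Appendix: Proofs}

The letters $c,C$ denote positive constants that do not depend on $n$ or on the design. Matrices carry the Frobenius norm, and $\langle\Lambda,M\rangle=\sum_k\tr(\Lambda_kM_k)$. Let $\Sl$ be the convex set of $K$-tuples of symmetric matrices with all eigenvalues in $[\lambda,1/\lambda]$. Constants in statements about $\Sl$ may depend on $\lambda$. We put
\[
e(M,M')^2=\sum_k\big|(M_k'^{-1}-M_k^{-1})H_k^{1/2}\big|^2 .
\]
For any bounded density on a cube we have the slab bound
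\begin{equation}\label{eq:slab}
P(|v^tz(X)|\le t)\le Ct/|v|\qquad(v\ne0).
\end{equation}
Taking $|v|=1$ and $t=\nu_k/(2C)$ shows that $M_k(\pi)\succeq c\nu_k^3I$.

\subsection*{Three lemmas}

Put
\[
W(\gamma)=\int(\max_kg_k)f,\quad q(h)=\sum_{k<\ell}(h_k-h_\ell)^tH_{k\ell}(h_k-h_\ell),\quad \rho=r-q,\quad \phi_k=g_k-\max_{\ell\ne k}g_\ell .
\]
Let $P_k$ be the orthogonal projection onto the kernel of $H_k$. The Hessian computation below parallels one in semi-discrete optimal transport (Kitagawa et al., 2019).

\begin{lemma}\label{le:geom}
(a) On the open set where (A2) holds, $W$ is $C^2$ with locally Lipschitz Hessian, and $h^t\nabla^2W(\gamma)h=2q(h)$. For some $h_0>0$ and all $|h|\le h_0$,
\begin{equation}\label{eq:grad}
\nabla r(h)=\nabla^2W(\gamma+h)h,\qquad|\nabla\rho(h)|\le C|h|^2 .
\end{equation}
For all $h$, $|\rho(h)|\le C|h|^3$.

(b) We have $\mu_k\ne0$, $P(|\phi_k(X)|\le t)\le Ct$, and $P(-2t<\phi_k(X)<-t)\ge ct$ for small $t$. Also $|P_kz(x)|\le C|\phi_k(x)|$ on $\X$.
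\end{lemma}

\begin{proof}
(a) By (A2), $g_k-g_\ell$ takes both signs on $\X$, so $\{g_k=g_\ell\}$ is a hyperplane through the interior of $\X$. The set $F_{k\ell}$ is cut out of it by the inequalities $x_i\ge0$, $1-x_i\ge0$ and $g_k-g_j\ge0$ $(j\ne k,\ell)$. None of these affine functions vanishes on the whole hyperplane. Indeed, if $g_k-g_j$ did, then $\gamma_j,\gamma_k,\gamma_\ell$ would be collinear, and the middle one would violate (A2).

Write the hyperplane as a graph over $p-1$ coordinates, and extend $f$ to a Lipschitz function on $\mathbb R^p$. Then $H_{k\ell}$ is the integral of a function that is Lipschitz in $\gamma$ over a polytope in $[0,1]^{p-1}$. The polytope is defined by nonzero affine functions whose coefficients are smooth in $\gamma$. By \eqref{eq:slab}, replacing $\gamma$ by $\gamma+h$ changes it by a set of volume $O(|h|)$. So $H_{k\ell}$ is locally Lipschitz.

Dominated convergence gives $\nabla_{\gamma_k}W=\int_{\mathcal C_k}zf$. When $\gamma$ moves in direction $h$, the facet $F_{k\ell}$ of $\mathcal C_k$ moves outwards with speed $(h_k-h_\ell)^tz/|\beta_k-\beta_\ell|$, and these facets lie in distinct hyperplanes. Hence the derivative of $\nabla_{\gamma_k}W$ in direction $h$ is $2\sum_{\ell\ne k}H_{k\ell}(h_k-h_\ell)$. This proves the claims about $W$.

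Next, $r(h)=W(\gamma)-\gamma^t\nabla W(\gamma+h)$. Since $W$ is homogeneous of degree one, $\nabla^2W(\gamma+h)(\gamma+h)=0$, and \eqref{eq:grad} follows. The bound on $\rho$ follows by integration for $|h|\le h_0$, and from the boundedness of $r$ otherwise.

(b) The upper bound follows from \eqref{eq:slab}. Take a segment in the interior of $\X$ at whose ends $\phi_k$ has opposite signs, and a thin tube of parallel segments around it. On the tube $f\ge c$. As $\phi_k$ is Lipschitz, each segment spends length at least $ct$ in $\{-2t<\phi_k<-t\}$, which gives the lower bound. Each segment also meets $\{\phi_k=0\}=\bigcup_\ell F_{k\ell}$, so the tube has positive $\mu_k$-measure.

Such tubes exist in every neighborhood of any $x\in F_{k\ell}$: move slightly from $x$ towards interior points at which $k$ and $\ell$, respectively, are uniquely best. Thus the support of $\mu_k$ is all of $\{\phi_k=0\}$. Since $\int|P_kz|^2d\mu_k=0$, we get $P_kz=0$ on this set. Now cut $\X$ into finitely many polytopes on each of which $|\phi_k|$ is affine. For $C$ large, $|P_kz|\le C|\phi_k|$ holds at all their vertices, and by convexity it holds everywhere.
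\end{proof}

The first coordinate of $z$ is one and $\mu_k\ne0$. So, by Cauchy--Schwarz, every positive definite $M$ satisfies
\begin{equation}\label{eq:small}
z^tM_k^{-1}z\ge1/(M_k)_{11},\qquad L(M)\ge c/\min_k(M_k)_{11}.
\end{equation}
Note that $(M_k(\pi))_{11}=\nu_k$ and $(\hM_k)_{11}=n_k/n$, where $n_k$ is the size of arm $k$.

\begin{lemma}\label{le:ideal}
(a) If $\hM\in\Sl$, then $|E(r(\widehat\gamma-\gamma)\mid D)-R_I(\hM)|\le Cn^{-2}$.

(b) $nR_I(M)=L(M)+n^{-1/2}B_n(M)$, where $B_n$ and its first two derivatives are bounded on $\Sl$ uniformly in $n$.

(c) For $M,M'\in\Sl$, $|B_n(M')-B_n(M)|\le C\{e(M,M')+n^{-1/2}\}$.
\end{lemma}

\begin{proof}
(a) We use the following case of Theorem 4.1 of Fang and Koike (2023). Let $V=n^{-1/2}\sum_{i\le n}V_i\in\mathbb R^d$ have independent centered summands, identity covariance, and $Ee^{|V_i|/b}\le2$. Then $V$ can be coupled with $Z\sim N(0,I)$ so that $E|V-Z|^2\le C(b,d)/n$.

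Condition on $D$. The $k$th block of $U=\sqrt n(\widehat\gamma-\gamma)$ is $n^{-1/2}\sum_{T_i=k}\hM_k^{-1}z_i\ve_i$. So $U$ has covariance $\Sigma(\hM)$ and bounded moments of every order. After standardizing, we obtain $G\sim N(0,\Sigma(\hM))$ with $E|U-G|^2\le C/n$. The quadratic form $q$ has the same mean at $U$ and at $G$. If $|U|,|G|\le h_0\sqrt n$, then \eqref{eq:grad} gives
\[
|\rho(U/\sqrt n)-\rho(G/\sqrt n)|\le Cn^{-3/2}(|U|+|G|)^2|U-G|,
\]
which has mean $O(n^{-2})$ by Cauchy--Schwarz. Otherwise the left side is at most $Cn^{-2}(|U|+|G|)^4$.

(b) We have $Eq(G)=L(M)$, so $B_n(M)=E\,n^{3/2}\rho(G/\sqrt n)$. Since $|n^{3/2}\rho(u/\sqrt n)|\le C|u|^3$, the claim follows by differentiating the normal density with respect to $M$.

(c) Write $e=e(M,M')$. By (b) we may assume that $e$ is small. Put $N_k=M_k'^{-1}-M_k^{-1}$, and define $\widetilde M$ by $\widetilde M_k^{-1}=M_k'^{-1}-P_kN_kP_k$. Then
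\[
|\widetilde M_k^{-1}-M_k^{-1}|=|N_k-P_kN_kP_k|\le2|N_k(I-P_k)|\le Ce .
\]
So $\widetilde M\in\mathcal S_{\lambda/2}$ and $|B_n(\widetilde M)-B_n(M)|\le Ce$. Also $L(\widetilde M)=L(M')$. It remains to show that $|R_I(M')-R_I(\widetilde M)|\le Cn^{-2}$.

At a fixed $x$, the ideal rule selects the largest of the variables $g_j+\xi_jZ_j/\sqrt n$, where the $Z_j$ are independent standard normal and $\xi_j^2=\sigma_j^2z^tM_j^{-1}z$. Let $Y$ be the largest of them over $j\ne k$, attained at $j=J$, and put $u=\sqrt n(g_k-Y)/\xi_k$. The mean response of the selected treatment is $E[g_J+(g_k-g_J)\Phi(u)]$. Its derivative in $\xi_k$ is
\[
-\xi_k^{-1}E[(g_k-g_J)\,u\,\Phi'(u)].
\]
Both $\sqrt n(g_k-g_J)$ and $\xi_ku$ lie within $C|Z|$ of $\sqrt n\phi_k(x)$. Split the expectation according to whether $C|Z|\le\sqrt n|\phi_k|/2$. This bounds the derivative by $Cn^{-1/2}\exp(-cn\phi_k^2)$, uniformly for $\xi_j$ in compact subsets of $(0,\infty)$.

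Passing from $M'$ to $\widetilde M$ changes $\xi_k$ by at most $C|P_kz|^2\le C\phi_k^2$. Therefore, by Lemma \ref{le:geom}(b),
\[
|R_I(M')-R_I(\widetilde M)|\le Cn^{-1/2}\sum_k\int\phi_k^2\exp(-cn\phi_k^2)f\le Cn^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:bad}
(a) If all $\hM_k$ are invertible, then $E(r(\widehat\gamma-\gamma)\mid D)\ge c/\min_kn_k$.

(b) Let $\eta>0$ and $N\in\{n,2n\}$. There is $\lambda>0$ such that, with probability at least $1-Ce^{-cn}$, every $S\subset\{1,\dots,N\}$ with $|S|\ge\eta n$ satisfies $n^{-1}\sum_{i\in S}z_iz_i^t\succeq\lambda I$.
\end{lemma}

\begin{proof}
(a) Given $D$ and $x$, the variables $V_j=(\widehat\gamma_j-\gamma_j)^tz(x)$ are independent and centered, with variances $s_j^2\ge\sigma_j^2/n_j$ by \eqref{eq:small}. They are linear combinations of the errors, so $EV_j^4\le Cs_j^4$. H\"older's inequality gives $E(V_j)_+=E(V_j)_-\ge cs_j$, and the Paley--Zygmund inequality then gives $P(\pm V_j\ge c_1s_j)\ge c_1$.

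Put $t=c_2/\sqrt{n_k}$ with $c_2$ small. With probability at least $c_1^K$ we have $V_k\ge2t$ and $V_j\le0$ for all $j\ne k$. If $-2t<\phi_k(x)<-t$, treatment $k$ is then selected at a loss of at least $t$. By Lemma \ref{le:geom}(b) the conditional regret is at least $ct^2$.

(b) By \eqref{eq:slab}, choose $t$ with $P(|v^tz|\le2t)\le\eta/8$ for all unit vectors $v$. Apply Hoeffding's inequality on a finite $t/\sqrt{p+1}$-net of the unit sphere. With the stated probability, every unit $v$ then has $|v^tz_i|\le t$ for at most $\eta n/2$ indices. Take $\lambda=\eta t^2/2$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:approx}}

Write $M=M(\pi)$. For some $\lambda=\lambda(\eta)$ we have $M\in\mathcal S_{2\lambda}$. As $\hM$ is an average of bounded independent terms with mean $M$, it lies in $\Sl$ outside an exponentially small event, which we may ignore. By Lemma \ref{le:ideal}(b) and Taylor's formula, $E\,nR_I(\hM)=nR_I(M)+O(1/n)$. With Lemma \ref{le:ideal}(a), this proves (a).

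For normal errors the conditional regret equals $R_I(\hM)$. The term $n^{-1/2}B_n$ and the cubic remainder of $L$ contribute $O(n^{-3/2})$ to the expansion above. The quadratic term of $L$ contributes
\[
\sum_kE\tr\{\Lambda_k(\hM_k-M_k)M_k^{-1}(\hM_k-M_k)\}=\kappa(\pi)/n .
\]
Finally, $z^tM_k^{-1}z\ge1/\nu_k>1$ and $\int\pi_kd_kf=\sigma_k^2\tr(H_kM_k^{-1})>0$. This proves (b).

For (c), let $h,h'$ be small and suppose that $\delta_h(x)=k\ne\ell=\delta_{h'}(x)$. Then
\[
0\le(\gamma_k-\gamma_\ell+h_k-h_\ell)^tz\le C|h-h'|,\qquad |g_k-g_\ell|\le C(|h|+|h'|).
\]
By \eqref{eq:slab}, $|r(h)-r(h')|\le C(|h|+|h'|)|h-h'|$, and so $r(h)\le C|h|^2$ for all $h$. Applied to $r$ in place of $\rho$, the proof of Lemma \ref{le:ideal}(a) gives the error $O(n^{-3/2})$, and that of Lemma \ref{le:ideal}(b) bounds the derivatives of $nR_I$. The bound in (c) follows as before.

For the example take $K=2$, $p=1$, $g_2-g_1=x-\frac12$, $f=1+a\,\mathrm{sign}(x-\frac12)$ and $\pi_1=\frac12$. Let the errors be centered exponential in arm 1 and normal in arm 2. Put $z_0=z(\frac12)$ and $v=(h_1-h_2)^tz_0$, and let $b$ be the slope coordinate of $h_2-h_1$. For small $h$,
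\[
r(h)=\frac{v^2+av|v|}{2(1+b)^2},
\]
so $r-(v^2+av|v|)/2$ obeys the bounds proved for $\rho$. Let $V_k=\sqrt n(\widehat\gamma_k-\gamma_k)^tz_0$ and $\psi(y)=E[(y-V_2)|y-V_2|\mid D]$. Then $R-R_I=a\,E\psi(V_1)/(2n)+O(n^{-2})$.

The function $\psi$ is odd, and $\psi'''$ is four times the normal density of $V_2$. Replace the summands of $V_1$ one at a time by normal ones, using a fourth-order Taylor expansion for $\psi$ and a third-order one for $\psi'''$. Given $D$, this yields
\[
E\psi(V_1)=\tfrac16EV_1^3\,E\psi'''(G_1)+O(1/n),
\]
where $G_1$ is centered normal with the variance of $V_1$. Now $\sqrt nE(V_1^3\mid D)$ is bounded on $\{\hM\in\Sl\}$ and converges to a positive multiple of $E(z_0^tQ^{-1}z)^3$. The last expectation tends to one as $a\to0$. So for small $a>0$, $n^{3/2}(R-R_I)$ has a positive limit. \qed

\subsubsection*{Proof of Lemma \ref{le:equiv}}

The allocations form a weakly compact convex subset of $L^2(f)^K$, so the set of all $M(\pi)$ is compact and convex. By \eqref{eq:small}, a minimizing sequence has the $\nu_k$ bounded below and hence stays in some $\Sl$. Thus the minimum is attained.

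With $N_k=M_k'^{-1}-M_k^{-1}$, direct multiplication gives
\[
L(M')-L(M)+\langle\Lambda(M),M'-M\rangle=\sum_k\sigma_k^2\tr(H_kN_kM_k'N_k).
\]
So for $M,M'\in\Sl$ and $e=e(M,M')$,
\begin{equation}\label{eq:breg}
ce^2\le L(M')-L(M)+\langle\Lambda(M),M'-M\rangle\le Ce^2,\qquad|\Lambda(M')-\Lambda(M)|\le Ce,
\end{equation}
where the last bound comes from the definition of $\Lambda$. In particular $L$ is convex with gradient $-\Lambda$. Hence $\pi$ is a minimizer exactly when it maximizes $\pi'\mapsto\langle\Lambda(M(\pi)),M(\pi')\rangle=\int\sum_k\pi_k'd_kf$, which is the stated condition. For two minimizers, \eqref{eq:breg} forces $e=0$, so they have the same $\Lambda$. \qed

\medskip
Let $M^*=M(\pi^*)$ and define the affine function $\Delta(M)=L^*-\langle\Lambda^*,M\rangle$. Since $L^*=\langle\Lambda^*,M^*\rangle=E\max_kd_k^*(X)$, we have
\begin{equation}\label{eq:Delta}
\Delta(M(\pi))=\int\sum_k\pi_k\,(\max_\ell d_\ell^*-d_k^*)f\ge0,
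\end{equation}
and \eqref{eq:breg} becomes
\begin{equation}\label{eq:key}
c\,e(M^*,M)^2\le L(M)-L^*-\Delta(M)\le C\,e(M^*,M)^2\qquad(M\in\Sl).
\end{equation}

\subsubsection*{Proof of Theorems \ref{th:main} and \ref{th:two}}

It suffices to consider large $n$. We claim that, outside an exponentially small event determined by the covariates, every assignment of treatments satisfies
\begin{equation}\label{eq:claim}
nE(r(\widehat\gamma-\gamma)\mid D)\ge nR_I(M^*)+\Delta(\hM)-C/n .
\end{equation}
Since $\Delta(\hM)\le L^*$, the sum $nR_I(M^*)+\Delta(\hM)$ is at most a constant $C_0$. If some $\hM_k$ is singular, the left side is at least $cn$ by (A2), and \eqref{eq:claim} holds. By Lemma \ref{le:bad}(a) we can fix $\eta>0$ so that the left side also exceeds $C_0$ whenever some $n_k<\eta n$.

In the remaining case $\hM\in\Sl$, by Lemma \ref{le:bad}(b). Put $e=e(M^*,\hM)$. Lemma \ref{le:ideal} and \eqref{eq:key} give
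\begin{align*}
nE(r(\widehat\gamma-\gamma)\mid D)&\ge L(\hM)+n^{-1/2}B_n(\hM)-C/n\\
&\ge L^*+n^{-1/2}B_n(M^*)+\Delta(\hM)+ce^2-Cen^{-1/2}-C/n .
\end{align*}
Minimizing over $e$ proves \eqref{eq:claim}.

For any design, $\langle\Lambda^*,\hM\rangle\le n^{-1}\sum_i\max_kd_k^*(X_i)$, so $E\Delta(\hM)\ge0$. Also $\Delta(\hM)$ is bounded. Taking expectations in \eqref{eq:claim} gives $R(\mathcal D)\ge R_I(M^*)-Cn^{-2}$, and Theorem \ref{th:approx}(a) yields the first assertion.

The ideal regret of $M^*$ at sample size $n+m$ equals that of $(1+m/n)M^*$ at sample size $n$. For fixed $m$ this is $R_I(M^*)-mL^*n^{-2}+o(n^{-2})$, by Lemma \ref{le:ideal}(b). Taking $m$ large gives the second assertion.

If $K=2$, then $H_1=H_2$, and $\pi^0$ has $\Lambda_1=\Lambda_2=(\sigma_1+\sigma_2)^2Q^{-1}H_1Q^{-1}$. So $\pi^0$ minimizes $L$ by Lemma \ref{le:equiv}, and Theorem \ref{th:two} follows. \qed

\subsubsection*{Proof of Proposition \ref{pr:sharp}}

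The polynomial $d=d_1^*=d_2^*$ is constant only if $H_1$ is proportional to $z(EX)z(EX)^t$. As $H_1$ has rank $p$, this requires $p=1$ and a crossing at $EX$. Hence $d\cdot z^tQ^{-1}z$ has degree greater than two. Let $u\ne0$ be its residual after projection, in $L^2(f)$, onto the polynomials of degree at most two.

For small $|t|$, $\pi=(\pi_1^0-tu,\pi_2^0+tu)$ is an allocation with $M(\pi)=M(\pi^0)$, so it has the same ideal regret. By Theorem \ref{th:approx}(b),
\[
n^2\{R(\pi^0)-R(\pi)\}\to t\,(1/\pi_1^0-1/\pi_2^0)\int u^2f .
\]
This is positive for one sign of $t$. \qed

\subsubsection*{Proof of Theorem \ref{th:gain}}

The case $K=2$ was settled above, so let $K\ge3$.

\emph{Strict inequality.} Suppose that a constant allocation minimizes $L$. All its probabilities are positive, so the $d_k$ coincide by Lemma \ref{le:equiv}. Since $\Lambda_k=(\sigma_k/\nu_k)^2Q^{-1}H_kQ^{-1}$, the $H_k$ are proportional. Comparing their first columns shows that the measures $\mu_k$ have a common barycenter, which lies in every convex set $\mathcal C_k$. For each $\ell$, the affine function $g_1-g_\ell$ is nonnegative on $\mathcal C_1$ and vanishes at this barycenter, so it vanishes $\mu_1$-almost everywhere. Thus $\mu_1$ is carried by $\{g_1=g_2=g_3\}$. By the proof of Lemma \ref{le:geom}(a), this set is empty or has dimension at most $p-2$. This contradicts $\mu_1\ne0$.

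\emph{The bound $p+1$.} For an allocation put $t_k=\tr(Q^{-1}M_k)$. Then $M_k\preceq t_kQ$ and $\sum_kt_k=p+1$. Hence $L\ge\sum_k\sigma_k^2a_k/t_k\ge L^0/(p+1)$.

\emph{The bound $K-1$.} For all $v,y$ we have $\sigma_k^2v^tM_k^{-1}v\ge2\sigma_kv^ty-y^tM_ky$. Add these inequalities for $k$ and $\ell$, with $y=(\sigma_k+\sigma_\ell)Q^{-1}v$, and use $M_k+M_\ell\preceq Q$. This gives
\[
\sigma_k^2M_k^{-1}+\sigma_\ell^2M_\ell^{-1}\succeq(\sigma_k+\sigma_\ell)^2Q^{-1},
\]
which is the inequality of ARP's Lemma 4.2. Put $a_{k\ell}=\tr(H_{k\ell}Q^{-1})$, so that $a_k=\sum_{\ell\ne k}a_{k\ell}$, and label the treatments so that $a_K$ is largest. Then
\[
L^*\ge\sum_{k<\ell}(\sigma_k+\sigma_\ell)^2a_{k\ell}\ge\sum_{k<K}\big[\sigma_k^2a_k+(2\sigma_k\sigma_K+\sigma_K^2)a_{kK}\big]\ge\sum_{k<K}\Big(\sigma_k\sqrt{a_k}+\frac{\sigma_Ka_{kK}}{\sqrt{a_k}}\Big)^2 .
\]
Since $\sum_{k<K}a_{kK}/\sqrt{a_k}\ge\sqrt{a_K}$, Cauchy--Schwarz bounds the last sum below by $L^0/(K-1)$.

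\emph{Sharpness.} Let $m=\min\{K-1,p+1\}$. We choose $\gamma$ satisfying (A2) and affinely independent interior points $v_1,\dots,v_m$ such that exactly two treatments are best at $v_j$, namely $j$ and one with index above $m$. If $p=1$, take any $\gamma$ satisfying (A2), give the labels 1 and 2 to the two outer intervals, and use their inner endpoints. If $p\ge2$, take distinct points $v_1,\dots,v_{K-1}$ on a small sphere about the center $x_0$ of $\X$, the first $m$ affinely independent. Then put $g_K=0$ and $g_k(x)=(v_k-x_0)^t(x-v_k)$.

Let $b$ be a smooth radial density supported in the unit ball, and set
\[
f=\epsilon+\sum_{j\le m}f_j,\qquad f_j(x)=\frac{1-\epsilon}m\,\tau^{-p}\,b\Big(\frac{x-v_j}\tau\Big).
\]
Write $y_j=z(v_j)$, fix $\epsilon$, and let $\tau\to0$. All $\tau H_k$ stay bounded, and $\tau H_j\to c_jy_jy_j^t$ for $j\le m$, with $c_j>0$. Take $\sigma_j^2=1/c_j$ for $j\le m$ and $\sigma_k=\tau$ for $k>m$. The allocation with $\pi_kf=\epsilon/K+f_k$, where $f_k=0$ for $k>m$, shows that
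\[
\limsup\tau L^*\le m^2/(1-\epsilon).
\]
On the other hand, $Q\to Q_\epsilon=\epsilon\int_\X zz^tdx+\frac{1-\epsilon}m\sum_jy_jy_j^t$. Choose $u_j$ with $u_j^ty_i=1\{i=j\}$. Then $y_j^tQ_\epsilon^{-1}y_j\ge1/(u_j^tQ_\epsilon u_j)\ge m/(1+C\epsilon)$, so
\[
\liminf\tau L^0\ge m^3/(1+C\epsilon).
\]
Letting $\epsilon\to0$ completes the proof. \qed

\subsection*{Preliminaries for sequential trials}

We first verify the remarks in Section \ref{sec:seq}. Regularity is an open condition by compactness. If it fails, then on the affine hull of some face of $\X$ an affine map $x\mapsto(g_k-g_j)_{j\in S}$ has a zero although it is not surjective. For fixed slopes this happens only for a null set of intercepts. For $p=1$, the proof of Lemma \ref{le:geom}(a) shows that it never happens.

Near a regular $\gamma$, each $F_{k\ell}$ is either empty or a simple polytope of constant combinatorial type whose vertices are rational functions of $\gamma$. Integrating over a fixed triangulation shows that $H_{k\ell}$ is $C^2$ in $\gamma$. Now show the parameter as a subscript. By \eqref{eq:grad}, uniformly on $\Theta$,
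\begin{equation}\label{eq:taylor}
r_\gamma(u)=q_\gamma(u)+\chi_\gamma(u)+O(|u|^4),
\end{equation}
where $q_\gamma$ has $C^2$ coefficients and $\chi_\gamma$ is a cubic form with $C^1$ coefficients. The constants in Theorem \ref{th:approx}(a) and in \eqref{eq:small}--\eqref{eq:key} are uniform on $\Theta$. In particular, all minimizers $M^*_\vt$ lie in one $\Sl$. Since $E\chi_\gamma(G)=0$, we obtain $R(\pi^*)=L^*/n+O(n^{-2})$ uniformly.

We shall use Glaeser's inequality: if $b\ge0$ is $C^2$ on a fixed neighborhood of $\Theta$, then $|\nabla b|\le C\sqrt b$ on $\Theta$, with $C$ determined by the $C^2$ norm of $b$. It follows from $0\le b-t|\nabla b|+Ct^2$ on taking $t$ to be a small multiple of $\sqrt b$. Below, $E$ without a subscript includes the average over $\vt\sim w$.

\begin{lemma}\label{le:bayes}
Consider a sequential trial with at most $2n$ subjects, keep the factor $1/n$ in $\hM$, and let $A=\{\hM\in\Sl\}$. Every final rule has average regret at least $n^{-1}E[L_\vt(\hM);A]-Cn^{-2}$. The least squares rule has average regret at most $n^{-1}E[L_\vt(\hM);A]+Cn^{-2}+CP(A^c)$.
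\end{lemma}

\begin{proof}
We work on $A$, and put $u=\widehat\gamma-\gamma$ and $S=\Sigma(\hM)/n$. Burkholder's inequality for the martingales $\sum_i1\{T_i=k\}z_i\ve_i$ gives $E[|u|^4;A]\le Cn^{-2}$.

Let $E'$ denote expectation given the data and $\sigma$. The allocation probabilities are functions of the data alone. So under $E'$, the density of $u$ is proportional to $w(\widehat\gamma-u,\sigma)\varphi_S(u)$, where $\varphi_S$ is the $N(0,S)$ density. As in the proof of the van Trees inequality, we integrate by parts:
\begin{gather*}
\int u\psi\varphi_S=S\!\int\nabla\psi\,\varphi_S,\qquad\int uu^t\psi\varphi_S=S\!\int\psi\varphi_S+S\Big(\int\nabla^2\psi\,\varphi_S\Big)S,\\
\Big|\int u_iu_ju_l\,\psi\varphi_S\Big|\le C\int(n^{-2}+n^{-1}|u|^2)|\nabla\psi|\varphi_S .
\end{gather*}
Apply these with $\psi$ equal to $w$ times a coefficient of $q_\gamma$ or $\chi_\gamma$, evaluated at $\gamma=\widehat\gamma-u$. The first two derivatives of $w$ vanish almost everywhere on $\{w=0\}$. With $\zeta=1+|\nabla w|/w$, \eqref{eq:taylor} therefore gives
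\[
\big|E'r_\gamma(u)-n^{-1}E'L_\vt(\hM)\big|\le CE'\big[n^{-2}(\zeta+|\nabla^2w|/w)+n^{-1}|u|^2\zeta+|u|^4\big].
\]
Here $E[|\nabla^2w|/w]<\infty$, and $E\zeta^2<\infty$ by Glaeser's inequality. So the right side has mean $O(n^{-2})$ on $A$. Hence $E[r_\gamma(u);A]=n^{-1}E[L_\vt(\hM);A]+O(n^{-2})$, which gives the second assertion.

Given the data and $\sigma$, the best rule uses the coefficients $\bar\gamma=E'\gamma$. It improves on least squares by $r_{\bar\gamma}(\widehat\gamma-\bar\gamma)=r_{\bar\gamma}(E'u)$. This gain is bounded. If $|\bar\gamma-\gamma|\le c$, it is at most $C|E'u|^2\le Cn^{-2}E'\zeta^2$. The event $|\bar\gamma-\gamma|=|u-E'u|>c$ has probability $O(n^{-2})$ on $A$, by the fourth moment bound. So the mean gain on $A$ is $O(n^{-2})$. As regret is nonnegative on $A^c$, the first assertion follows.
\end{proof}

\begin{lemma}\label{le:stable}
If $\vt,\vt'\in\Theta$ and $M'$ is optimal for $\vt'$, then $L_\vt(M')-L_\vt^*\le C|\vt'-\vt|^2$. Also, $\Lambda^*_\vt$ is Lipschitz on $\Theta$.
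\end{lemma}

\begin{proof}
We may assume that $\tau=|\vt'-\vt|$ is small. Put $e=e(M_\vt^*,M')$, computed at $\vt$. Diagonalize $M_k'^{-1}-(M^*_{\vt})_k^{-1}=\sum_jt_{kj}v_{kj}v_{kj}^t$, and let $b_{kj}(\vt)=\sigma_k^2v_{kj}^tH_k(\gamma)v_{kj}\ge0$. The $t_{kj}$ are bounded, and $\sum t_{kj}^2b_{kj}(\vt)\le Ce^2$. By \eqref{eq:Delta}, \eqref{eq:key}, the optimality of $M'$, and Glaeser's inequality,
\begin{align*}
ce^2\le L_\vt(M')-L_\vt^*&\le(L_\vt-L_{\vt'})(M')-(L_\vt-L_{\vt'})(M_\vt^*)\\
&=\sum_{k,j}t_{kj}\{b_{kj}(\vt)-b_{kj}(\vt')\}\le C(\tau e+\tau^2).
\end{align*}
Thus $e\le C\tau$. Both assertions follow, the second by \eqref{eq:breg}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:seq}}

Let $\overline M=n^{-1}\sum_iM(\pi^i)$. Given $\vt$, $\hM-\overline M$ is an average of bounded martingale differences. Hence $E\Delta_\vt(\hM)=E\Delta_\vt(\overline M)$ and $E|\hM-\overline M|^2\le C/n$.

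\emph{The lower bound in (a).} Fix a small $\eta>0$. At the end of the trial, enlarge every arm with fewer than $\eta n$ subjects to size $\lceil\eta n\rceil$, using new subjects. The original rule may ignore these data, so Lemma \ref{le:bayes} for the enlarged trial applies to it. By Lemma \ref{le:bad}(b), the new matrices $\hM^+$ lie in some $\Sl$ outside an exponentially small event. In that case
\[
L_\vt(\hM^+)\ge L_\vt^*+\Delta_\vt(\hM).
\]
If nobody was added, this is \eqref{eq:key}. Otherwise \eqref{eq:small} gives $L_\vt(\hM^+)\ge c/\eta\ge2L_\vt^*$ for small $\eta$. So every procedure satisfies
\begin{equation}\label{eq:low}
\int Rw\ge\frac1n\int L^*w+\frac1{n^2}\sum_{i=1}^nE\Delta_\vt(M(\pi^i))-\frac C{n^2}.
\end{equation}
Each term of the sum is nonnegative by \eqref{eq:Delta}.

\emph{The upper bounds.} Suppose that a design always has $\overline M\in\mathcal S_{2\lambda}$. By Azuma's inequality, $A=\{\hM\in\Sl\}$ fails with exponentially small probability. On $A$,
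\[
e(M^*,\hM)^2\le2e(M^*,\overline M)^2+C|\hM-\overline M|^2 .
\]
By \eqref{eq:Delta} and \eqref{eq:key}, both $\Delta(\overline M)$ and $c\,e(M^*,\overline M)^2$ are at most $L(\overline M)-L^*$. Now apply the upper bound in \eqref{eq:key} to $\hM$, and then Lemma \ref{le:bayes}. For the least squares rule this gives
\begin{equation}\label{eq:up}
\int Rw\le\frac1n\int L^*w+\frac CnE\big[L_\vt(\overline M)-L_\vt^*\big]+\frac C{n^2}.
\end{equation}

After $i$ subjects, estimate $\vt$ by least squares and the root mean squared residuals. Let $\widetilde\vt_i$ be the nearest point of a finite $i^{-1/2}$-net of $\Theta$, or a fixed point of $\Theta$ if the estimate is undefined. Suppose that $M(\pi^1),\dots,M(\pi^i)$ always lie in a fixed $\Sl$. By Azuma's inequality, the empirical moment matrices of the first $i$ subjects are then bounded below, except with probability $Ce^{-ci}$. Martingale moment bounds for the sums of $z_j\ve_j$ and of $\ve_j^2-\sigma_k^2$ within each arm give $E|\widetilde\vt_i-\vt|^2\le C/i$.

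For (a), let $\pi^i$ be optimal for $\widetilde\vt_{i-1}$. All $M(\pi^i)$ then lie in one $\Sl$. By the convexity of $L$ and Lemma \ref{le:stable},
\[
E[L_\vt(\overline M)-L^*_\vt]\le\frac Cn\sum_{i\le n}\frac1i\le\frac{C\log n}n,
\]
and \eqref{eq:up} applies.

For (b), choose $a>0$ with $\pi_1^0\in[a,1-a]$ on $\Theta$. Allocate the first $m=\lfloor an\rfloor$ subjects with equal probabilities, and let $\widetilde\nu$ be the value of $\pi^0_1$ at $\widetilde\vt_m$. Give each remaining subject treatment 1 with probability $(n\widetilde\nu-m/2)/(n-m)$, which lies in $[0,1]$. Then $\overline M=(\widetilde\nu Q,(1-\widetilde\nu)Q)$ is optimal for $\widetilde\vt_m$. So $E[L_\vt(\overline M)-L^*_\vt]\le C/n$ by Lemma \ref{le:stable}, and \eqref{eq:up} applies again.

\emph{Part (c).} By \eqref{eq:low} it suffices to show that $E\Delta_\vt(M(\pi^i))\ge c/i$. Let $\mathcal O$ consist of the two treatments that are best on the outer intervals, and put
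\[
\Psi=\max_{k\in\mathcal O}d_k^*-\max_{\ell\notin\mathcal O}d_\ell^* .
\]

\emph{Step 1: $\Psi$ is rarely close to zero.} Let $k\in\mathcal O$ and $\ell\notin\mathcal O$. Then $\mu_k$ has one atom and $\mu_\ell$ has two, so the $2\times2$ matrix $\Lambda_k^*$ is singular while $\Lambda_\ell^*$ is positive definite. Hence $\Lambda_k^*-\Lambda_\ell^*$ has a negative eigenvalue. It also has a positive one, because the nonzero polynomial $b=d_k^*-d_\ell^*$ is nonnegative on a set of positive measure, by Lemma \ref{le:equiv}. By continuity on $\Theta$,
\[
(b')^2-2bb''=-4\det(\Lambda_k^*-\Lambda_\ell^*)\ge c .
\]
For small $t$, therefore, $|b'|\ge c$ on $\{|b|\le t\}$, which consists of at most two intervals. It follows that, uniformly on $\Theta$,
\begin{equation}\label{eq:margin}
P(|\Psi(X)|\le t)\le Ct .
\end{equation}
We also have $d_\ell^*\ge c_0>0$ on $\X$ for $\ell\notin\mathcal O$.

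Both groups of treatments are used by $\pi^*$, so $\Psi$ takes both signs inside $(0,1)$. Fix a small closed ball $\mathcal B\subset\{w>0\}$ on which $\Psi$ has opposite signs, bounded away from zero, at two fixed interior points. As $\Psi$ is Lipschitz in $x$, for $\vt\in\mathcal B$ and small $t$,
\begin{equation}\label{eq:mass}
P(-t<\Psi(X)<0)\ge ct .
\end{equation}

\emph{Step 2: the optimal boundary moves with the variances.} Let $\vt\in\mathcal B$ and $0<s\le s_0$, with $s_0$ small. Obtain $\vt'$ by multiplying $\sigma_k^2$ by $1+s$ for $k\in\mathcal O$. Let $\pi',M',\Psi'$ be the optimal objects for $\vt'$, and put $\omega=P(\Psi\Psi'<0)$. We claim that $\omega\ge cs$.

Let $\widetilde\Lambda=\Lambda_\vt(M')$, with polynomials $\widetilde d_k$, and let $e=e(M^*,M')$. The optimal polynomials for $\vt'$ are $(1+s)\widetilde d_k$ for $k\in\mathcal O$ and $\widetilde d_k$ otherwise. Adding \eqref{eq:breg} for $(M^*,M')$ and for $(M',M^*)$ gives
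\[
ce^2\le\langle\widetilde\Lambda-\Lambda^*,M^*-M'\rangle=\int\sum_k(\widetilde d_k-d_k^*)(\pi_k^*-\pi_k')f .
\]
Where $\Psi\Psi'>0$, both allocations use the same group. Within that group $\pi^*$ maximizes $d^*$ and $\pi'$ maximizes $\widetilde d$, so the sum is nonpositive. Elsewhere the sum is at most $Ce$. Hence $e\le C\omega$, and by \eqref{eq:breg},
\[
\Psi'\ge\Psi+s\max_{k\in\mathcal O}d_k^*-C\omega .
\]
On $\{-c_0s/4<\Psi<0\}$ we have $\max_{\mathcal O}d_k^*\ge c_0/2$, and so $\Psi'>c_0s/4-C\omega$. Either $\omega\ge c_0s/(4C)$, or $\Psi'>0$ on this whole set, and then $\omega\ge cs$ by \eqref{eq:mass}. This proves the claim.

\emph{Step 3: the two parameters are hard to tell apart.} By \eqref{eq:Delta} and \eqref{eq:margin}, every allocation $\pi$ satisfies
\[
\Delta_\vt(M(\pi))+\Delta_{\vt'}(M(\pi))\ge\int_{\Psi\Psi'<0}\min(|\Psi|,|\Psi'|)f\ge\sup_{t>0}t(\omega-Ct)\ge cs^2 .
\]
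Take $s=s_0/\sqrt i$. The Kullback--Leibler divergence between the laws of the first $i-1$ observations under $\vt$ and $\vt'$ is at most $is^2/4=s_0^2/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Since $\pi^i$ depends only on these observations,
\[
E_\vt\Delta_\vt(M(\pi^i))+E_{\vt'}\Delta_{\vt'}(M(\pi^i))\ge c/i .
\]
Integrate over $\vt\in\mathcal B$. The map $\vt\mapsto\vt'$ has Jacobian $1+s$, and for small $s_0$ the density $w$ is bounded below on $\mathcal B$ and on its image. Therefore $E\Delta_\vt(M(\pi^i))\ge c/i$, as required. \qed

\end{document}
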